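# A Short Proof of Cross-Validation Optimality for Selection Biased Data under Moment Conditions on the Weights

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Wu (1997, *J. Multivariate Anal.* **61**, 38–60) that cross-validation selects an asymptotically optimal bandwidth for a kernel density estimate built from several biased samples. As printed, that theorem is false. We prove it, with a rate, for bounded densities, compactly supported Hölder kernels and Wu's loss and bandwidth range, after adding two moment conditions on the reciprocals of the weight functions. Counterexamples show that neither condition can be deleted. The proof rests on Rosenthal's inequality for sums of independent variables and uses no limit theory for U-statistics or for the nonparametric maximum likelihood estimate.

*Key words and phrases:* biased sampling model, kernel density estimate, cross-validation, decoupling, Rosenthal's inequality.

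## 1. INTRODUCTION

Let $f$ be an unknown density on $\mathbf R^d$, and consider $s$ independent samples $X_{i1},\dots,X_{in_i}$, $i=1,\dots,s$. The $i$th sample is the initial segment of an i.i.d. sequence with density

$$g_i=\frac{w_if}{W_i},\qquad 0<W_i=\int w_if<\infty, \tag{1}$$

where the functions $w_i\ge0$ are known. Vardi (1985) constructed the nonparametric maximum likelihood estimate (NPMLE) of the underlying distribution, and Gill, Vardi, and Wellner (1988) developed its limit theory. Jones (1991) smoothed it with a kernel when $s=1$. For general $s$, Wu (1997) proposed a cross-validation bandwidth. Theorem 4.1 of that paper asserts that its integrated squared error is almost surely asymptotic to the smallest attainable one.

Wu's argument is the only one we know for this model. It refers its main estimates to extensions of the high moment computations of Marron and Härdle (1986) and Marron (1987), and it takes the behavior of the estimated $W_i$ from Gill, Vardi, and Wellner (1988). Already for direct samples, the central difficulty is a degenerate U-statistic. This has been handled by Poissonization (Stone, 1984), martingales (Hall and Marron, 1987), U-processes (Nolan and Pollard, 1987), and exponential inequalities for U-statistics (Lerasle, Magalhães, and Reynaud-Bouret, 2016).

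We retain from this literature the expansion into linear and quadratic terms and the use of a grid of bandwidths. The rest of the proof consists of three short steps.

1. The quadratic term is an average over splits of the data into two parts. Given one part, it is linear in the other, so the bound for linear terms also bounds the quadratic term.
2. The ratios $W_i/W_s$ are estimated at essentially the rate $n^{-1/2}$. This follows by adding Vardi's equations over one side of a cut in the overlap graph, with no consistency argument or linearization.
3. The effect of estimating the weights is bounded by changing the order of an integration.

The averaging in the first step is the classical decoupling device (Bourgain and Tzafriri, 1987), and iterating Rosenthal's inequality after decoupling is familiar from Giné, Latała, and Zinn (2000). The second step resembles the ordering argument of Simons and Yao (1999) for the Bradley–Terry model. Finite sample bounds for the estimated constants are also given by Clémençon and Laforgue (2022) and Micaletto (2026). None of these results is used below.

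The printed theorem places no restriction on how small an individual $w_i$ may be, and in that generality it is false. It fails even for the stratified design used in Wu's simulation. We therefore add the moment conditions A4 and A5 below. The estimate, the criterion, the continuum of bandwidths and the almost sure conclusion are unchanged, and two of Wu's assumptions are dropped. The same proof covers a modified criterion that remains valid under stratification.

Section 2 defines the estimate, and Sections 3 and 4 state the results. Section 5 gives the counterexamples. The proofs are in Section 6.

## 2. KERNEL SMOOTHING OF NPMLE

Let $\mathbf S$ be the support of $f$, and put $w=\sum_iw_i$. The identifiability conditions are as follows.

**A1:** $w>0$ on $\mathbf S$. (We use this only almost everywhere.)

**A2:** The graph on $\{1,\dots,s\}$ that joins $i$ and $j$ when $\int 1_{[w_iw_j>0]}f>0$ is connected.

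Write $n=\sum_i n_i$ and $\lambda_{n_i}=n_i/n$. List the pooled observations as $X_1,\dots,X_n$, with $X_k$ coming from sample $i(k)$. Let $\hat G_n$ be their empirical measure and $\bar G_n=E\hat G_n$. By (1),

$$\xi_n\sum_i\lambda_{n_i}g_i=f,\qquad\text{where}\quad \xi_n=\Big(\sum_i\frac{\lambda_{n_i}w_i}{W_i}\Big)^{-1}. \tag{2}$$

The ratios $V_i=W_i/W_s$ are estimated by the positive solution, with $\hat V_s=1$, of

$$\int\frac{w_i/\hat V_i}{\sum_r\lambda_{n_r}w_r/\hat V_r}\,d\hat G_n=1,\qquad i=1,\dots,s. \tag{3}$$

Following Wu's convention, we set $\hat V_i=V_i$ if (3) has no unique solution. Put $\hat W_i=\hat V_i\hat W_s$ and $\hat\xi=(\sum_i\lambda_{n_i}w_i/\hat W_i)^{-1}$, where $\hat W_s$ is determined by $\int\hat\xi\,d\hat G_n=1$. The NPMLE is $\hat\xi\,d\hat G_n$, and the kernel estimate is

$$\hat f_h(x)=\frac1n\sum_k\hat\xi(X_k)K_h(x,X_k),\qquad K_h(x,y)=h^{-d}K\Big(\frac{x-y}{h}\Big). \tag{4}$$

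## 3. ASYMPTOTIC RISKS

Let $\pi\ge0$ be bounded, with compact support in $\mathbf S$. Define

$$\|\psi\|^2=\int\psi^2\pi,\qquad \mathrm{ISE}(h)=\|\hat f_h-f\|^2,\qquad \mathrm{MISE}(h)=E\,\mathrm{ISE}(h).$$

We take $\int f\pi>0$, since otherwise the criteria of Section 4 coincide with ISE. Fix $0<\varepsilon<\frac12$, and let $H_n=\{h>0: n^{-1+\varepsilon}\le h^d\le n^{-\varepsilon}\}$. The remaining conditions are these.

**A3:** $f$ is bounded; $K$ is Hölder continuous with compact support and $\int K=1$; and $\lambda_{n_i}\to\lambda_i>0$ for each $i$.

**A4:** $\int w^{-p}f<\infty$ for every $0<p<1$.

**A5:** There is a neighborhood $U$ of the support of $\pi$ such that, for every $p>0$,

(a) $\int_Uw^{-p}f<\infty$;

(b) $\int_{[\pi>0]}(\pi/w_i)^pf<\infty$ for each $i$.

Our A3 omits Wu's Hölder condition on $f$ and Wu's limit condition A3(e). Conditions A4 and A5 are the additions.

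The letter $C$ denotes constants independent of $n$ and $h$. For large $n$ we have $C^{-1}\le w\xi_n\le C$ wherever $w>0$. Also $\xi_n/\xi\to1$ uniformly, where $\xi=(\sum_i\lambda_iw_i/W_i)^{-1}$.

Let $f_h^*$ be (4) with $\xi_n$ in place of $\hat\xi$, and put $R(h)=E\|f_h^*-f\|^2$. By (2), the bias of $f_h^*$ is the uniformly bounded function $\beta_h(x)=\int K(u)(f(x-hu)-f(x))\,du$, and

$$E\big[\xi_n(X_k)|K_h(x,X_k)|\big]\le C. \tag{5}$$

The variance of $f_h^*(x)$ is therefore $(nh^d)^{-1}\int K^2(u)(\xi_nf)(x-hu)\,du+O(n^{-1})$. By A5(a), $\xi f$ is integrable on $U$. Continuity of translation in $L^1$ now gives, uniformly on $H_n$,

$$R(h)=\|\beta_h\|^2+\frac{1+o(1)}{nh^d}\int K^2\int\xi f\pi\ \ge\ C^{-1}n^{\varepsilon-1}. \tag{6}$$

**THEOREM 3.1.** *Assume A1 through A4 and A5(a). For every $\delta>0$,*

$$\sup_{h\in H_n}\Big|\frac{\mathrm{ISE}(h)}{R(h)}-1\Big|=O(n^{\delta-\varepsilon/2})\quad\text{with probability one}, \tag{7}$$

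$$\sup_{h\in H_n}\Big|\frac{\mathrm{MISE}(h)}{R(h)}-1\Big|=O(n^{\delta-\varepsilon/2}). \tag{8}$$

*Remark 3.1.* Conditions A4 and A5 hold if every $w_i$ is bounded away from zero on $\mathbf S$. They also hold for length biased sampling from any bounded density on $(0,\infty)$, when $\pi$ is supported away from zero.

Conditions of this kind are implicit in Wu (1997). For $s=1$, the Marcinkiewicz–Zygmund law shows that A4 is equivalent to the rate asserted in Lemma 6.1(c) of that paper. Its uniform bound (34) requires $1/w$ to be bounded on the relevant set.

## 4. CROSS-VALIDATION BANDWIDTH SELECTION

Let $\hat f_{-k,h}(x)=(n-1)^{-1}\sum_{l\ne k}\hat\xi(X_l)K_h(x,X_l)$. Wu's criterion is

$$\mathrm{CV}(h)=\|\hat f_h\|^2-\frac2n\sum_k\hat f_{-k,h}(X_k)\,\pi(X_k)\frac{\hat W_{i(k)}}{w_{i(k)}(X_k)}. \tag{9}$$

Validating against the NPMLE itself gives instead

$$\mathrm{CV}^\circ(h)=\|\hat f_h\|^2-\frac2n\sum_k\hat f_{-k,h}(X_k)\,\pi(X_k)\,\hat\xi(X_k). \tag{10}$$

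The two criteria agree when $s=1$. The main result is the following.

**THEOREM 4.1.** *Assume A1 through A5, and let $\hat h$ minimize $\mathrm{CV}$ over $H_n$. For every $\delta>0$,*

$$\frac{\mathrm{ISE}(\hat h)}{\inf_{h\in H_n}\mathrm{ISE}(h)}=1+O(n^{\delta-\varepsilon/2})\quad\text{with probability one}. \tag{11}$$

*For a minimizer of $\mathrm{CV}^\circ$, the same conclusion holds without A5(b).*

## 5. COUNTEREXAMPLES

In the following examples $d=1$, $s=3$, the limiting proportions $\lambda_i>0$ are arbitrary, and $K$ is symmetric, Lipschitz and compactly supported. In the first two, $K\ge0$.

### 5.1. *Stratified Samples*

Take Wu's design $w_1=1_{(-\infty,0)}$, $w_2=1_{[0,\infty)}$, $w_3=1$. Let $f(x)=3x^2/16$ on $[-2,2]$ and $\pi=1_{[1/2,1]}$. Of our conditions, only A5(b) fails. Thus (10) is still optimal here.

### 5.2. *Small Positive Weights*

Fix $p_0\ge1$ and put $\gamma=1/(4p_0+4)$. Choose integers with $N_1$ large and $N_{m-1}\le\log N_m$. Let $E_m$ be the closed interval with left endpoint $N_m^{-1/2}$ and length $N_m^{\gamma-1}$.

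Take $f(x)\propto1+|x|$ on $[-3,3]$, and let $\pi$ be the indicator of $[1,2]\cup\bigcup_mE_m$. Let $w_1=N_m^{-2\gamma}$ on $E_m$ and $w_1=1$ elsewhere, and let $w_2=w_3=1$. Then A4 holds, and A5 holds for $p\le p_0$.

### 5.3. *Small Weights in the Tails*

Fix $0<p_0<1$, choose $\zeta\in(1+p_0,2)$, and put $\tau=1-1/\zeta<\frac12$. Let every $w_i(x)$ equal $e^{-|x|/(\zeta-1)}$. Let $f$ be proportional to the function that equals $\cos x$ on $[-1,1]$ and $e^{1-|x|}\cos1$ elsewhere.

Take $\pi=1_{[0,1/2]}$ and a kernel of exact even order $r$, with $r/(2r+1)>\tau$. Then A5 holds, and A4 holds for $p\le p_0$.

**PROPOSITION 5.1.** *Each example satisfies all the assumptions of Theorem 4.1 of Wu (1997). In each, if $\varepsilon$ is small enough, then with positive probability the ratio in (11), for the criterion (9), does not tend to one.*

So neither range of exponents, in A4 or in A5, can be shortened in a theorem that covers every $\varepsilon$. We do not claim that part (a) of A5, taken alone, is the weakest possible.

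## 6. PROOFS

Throughout, $n$ is large, $h\in H_n$, and $\sigma=(nh^d)^{-1/2}$. By (6), $n^{-1/2}\le\sigma\le C\sqrt R\le C$.

For a signed measure $\mu$, write $\mu(\psi)=\int\psi\,d\mu$ and $L\mu(x)=\int L(x,y)\,d\mu(y)$. Call $L$ *local* if $|L(x,y)|\le Ch^{-d}1_{[|x-y|\le Ch]}$. The functions $K_h$, $|K_h|$ and $K_h^{\mathsf T}(x,y)=K_h(y,x)$ are local.

We redefine $K(0)=0$. The observations are almost surely distinct, so this changes neither the risks nor the criteria, and it gives $\hat f_{-k,h}(X_k)=\frac n{n-1}\hat f_h(X_k)$.

Write $Y\prec r$ if $\|Y\|_p=(E|Y|^p)^{1/p}=O(n^\delta r)$ for all $p\ge1$ and $\delta>0$, uniformly in any parameters such as $h,x,k$. This is a moment form of a notation of Erdős, Knowles, and Yau (2013). By the inequalities of Minkowski and Hölder, such bounds can be added, averaged and multiplied. By Markov's inequality and the Borel–Cantelli lemma, $Y\prec r$ implies $Y=O(n^\delta r)$ almost surely, simultaneously for polynomially many parameter values.

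Rosenthal's (1970) inequality states that, for independent $Y_k$ and $p\ge2$,

$$E\Big|\sum_k(Y_k-EY_k)\Big|^p\le C_p\Big\{\Big(\sum_kEY_k^2\Big)^{p/2}+\sum_kE|Y_k|^p\Big\}. \tag{12}$$

In particular, a centered sum of $n$ independent terms $\prec r$ is $\prec r\sqrt n$.

A *weighted sample* is a measure $A=n^{-1}\sum_ka_k\delta_{X_k}$ in which $a_k\ge0$ is a function of $X_k$, $a_k\prec1$, and $\bar A=EA\le Cf\,dx$. Put

$$\mu_k=n^{-1}\big(a_k\delta_{X_k}-E[a_k\delta_{X_k}]\big),\qquad \mu_I=\sum_{k\in I}\mu_k,\qquad \mu=A-\bar A.$$

For a second weighted sample $B$, possibly equal to $A$, define $b_k,\bar B,\nu_k,\nu_I,\nu$ in the same way.

**LEMMA 6.1.** *The following bounds hold uniformly in $I\subseteq\{1,\dots,n\}$.*

(a) *Let $\psi$ be a random function independent of $(X_k)_{k\in I}$, with $\psi(x)\prec M$ and $\bar A(\psi^2)\prec m^2$. Then $\mu_I(\psi)\prec m/\sqrt n+M/n$.*

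(b) *If $L$ is local, then $L\mu_I(x)\prec\sigma$ and $L\mu(X_k)\prec\sigma$.*

(c) *If $L$ is local and $Q=\nu(L\mu)$, then $Q-EQ\prec\sigma/\sqrt n$.*

*Proof.* (a) By independence, $a_k^q\psi(X_k)\prec M$ for $k\in I$ and each fixed $q>0$. The inequality $a^2\le n^\delta a+n^{-1}a^{2+1/\delta}$, valid for $a\ge0$, gives

$$\sum_{k\in I}E[a_k^2\psi^2(X_k)\mid\psi]\le n^{1+\delta}\bar A(\psi^2)+\frac1n\sum_{k\in I}E[a_k^{2+1/\delta}\psi^2(X_k)\mid\psi]\prec n^{1+\delta}m^2+M^2.$$

Applying (12) conditionally on $\psi$, we obtain $n\|\mu_I(\psi)\|_p\le Cn^\delta(m\sqrt n+Mn^{1/p})$. This suffices, because $\|\cdot\|_p$ increases with $p$.

(b) Apply (a) to $\psi=L(x,\cdot)$ with $m=h^{-d/2}$ and $M=h^{-d}$. The resulting bound is $\sigma+\sigma^2\le2\sigma$. At $x=X_k$, condition on $X_k$ and take $I=\{l:l\ne k\}$. The omitted term is at most $C\sigma^2(a_k+Ea_k)$ in absolute value.

(c) Write $Q=\sum_{k,l}\nu_k(L\mu_l)$. The diagonal terms are independent and $\prec\sigma^2/n$, so their centered sum is $\prec\sigma^2/\sqrt n$. The other terms have mean zero. For $k\ne l$, exactly one quarter of all subsets $I$ contain $l$ and not $k$. Hence

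$$\sum_{k\ne l}\nu_k(L\mu_l)=4\cdot2^{-n}\sum_I\nu_{I^c}(L\mu_I). \tag{13}$$

By (b), part (a) applies to $\nu_{I^c}$ with $\psi=L\mu_I$ and $m=M=\sigma$. Each term of the average is therefore $\prec\sigma/\sqrt n$. ∎

We next treat the estimated constants. Put $t_i=V_i/\hat V_i$ and $\rho_i=\lambda_{n_i}w_i\xi_n/W_i$, so that $t_s=1$ and $\sum_i\rho_i=1$.

**LEMMA 6.2.** *Under A1 through A3, $\theta=1-\min_it_i/\max_it_i$ satisfies $\theta\prec n^{-1/2}$.*

*Proof.* Either $\theta=0$ or (3) holds. Equation (3) reads

$$\hat G_n\Big(\frac{t_i\rho_i}{\sum_rt_r\rho_r}\Big)=\lambda_{n_i}=\bar G_n(\rho_i).$$

Let $t'<t''$ be consecutive values among the $t_i$. Put $J=\{i:t_i\ge t''\}$, $\rho=\sum_{i\in J}\rho_i$ and $\phi=\rho(1-\rho)$. Pointwise,

$$\frac{\sum_{i\in J}t_i\rho_i}{\sum_rt_r\rho_r}\ge\frac{t''\rho}{t''\rho+t'(1-\rho)}\ge\rho+\Big(1-\frac{t'}{t''}\Big)\phi.$$

Integrating against $\hat G_n$ gives

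$$\Big(1-\frac{t'}{t''}\Big)\bar G_n(\phi)\le|(\hat G_n-\bar G_n)(\rho)|+|(\hat G_n-\bar G_n)(\phi)|.$$

Since $0\le\rho,\phi\le1$, the right side is $\prec n^{-1/2}$ by (12), even after summation over all possible $J$. By A2, some edge joins an $i\in J$ to a $j\notin J$, and so

$$\bar G_n(\phi)\ge\bar G_n(\rho_i\rho_j)\ge C^{-1}\int\frac{w_iw_j}{w}f>0.$$

Finally, $\theta$ is at most the sum of the fewer than $s$ quantities $1-t'/t''$. ∎

From now on $a_k=(1_U\xi_n)(X_k)$. By (2) and A5(a), $A$ is a weighted sample. On the support of $\pi$ we have $K_hA=f_h^*$. Only these values matter, so we identify the two functions.

**LEMMA 6.3.** *Assume A1, A3 and A5(a). Let $B$ be a weighted sample with $\bar B=f\pi\,dx$. Let $\tilde A,\tilde B$ be random measures, not depending on $h$, such that*

$$|\tilde A-A|\le\eta A,\qquad|\tilde B-B|\le\eta B,\qquad\eta\prec n^{-1/2}. \tag{14}$$

*Put $\tilde f_h=K_h\tilde A$ and $T=\|f\|^2-2\tilde B(f)$. With probability one, for every $\delta>0$ and uniformly on $H_n$,*

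$$\|\tilde f_h-f\|^2=R(h)\big(1+O(n^{\delta-\varepsilon/2})\big), \tag{15}$$

$$\|\tilde f_h\|^2-2\tilde B(\tilde f_h)-T=R(h)\big(1+O(n^{\delta-\varepsilon/2})\big). \tag{16}$$

*Proof.* The left side of (16) equals $\|\tilde f_h-f\|^2-2(\tilde B-\bar B)(\tilde f_h-f)$. We shall show that

$$\|\tilde f_h-f\|^2-R\prec\sqrt{R/n},\qquad(\tilde B-\bar B)(\tilde f_h-f)\prec\sqrt{R/n}. \tag{17}$$

*Known weights.* First take $\tilde A=A$ and $\tilde B=B$. Since $f_h^*-f=\beta_h+K_h\mu$ on the support of $\pi$,

$$\|f_h^*-f\|^2-R=2\mu(\psi)+\mu(L\mu)-E\mu(L\mu),\qquad \nu(f_h^*-f)=\nu(\beta_h)+\nu(K_h\mu),$$

where

$$\psi(y)=\int K_h(x,y)\beta_h(x)\pi(x)\,dx,\qquad L(y,z)=\int K_h(x,y)K_h(x,z)\pi(x)\,dx.$$

The functions $\psi$ and $\beta_h$ are bounded. Both $\bar A(\psi^2)$ and $\bar B(\beta_h^2)$ are at most $C\|\beta_h\|^2\le CR$, the former by Young's convolution inequality. Lemma 6.1(a) thus bounds the linear terms by $\sqrt{R/n}$. Since $L$ and $K_h$ are local, Lemma 6.1(c) does the same for the centered quadratic terms. Lastly, $K(0)=0$ and (5) give

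$$|E\nu(K_h\mu)|=\Big|\sum_kE\nu_k(K_h\mu_k)\Big|\le Cn^{-2}\sum_kEb_k\le C/n.$$

This proves (17) for known weights.

*Estimated weights.* By (14) and Lemma 6.1(b),

$$|\tilde f_h-f_h^*|\le\eta\,\big(|K_h|\bar A+|K_h|\mu\big)\prec n^{-1/2}, \tag{18}$$

both at fixed points and at the observations. As $\|f_h^*-f\|\prec\sqrt R$, the first bound in (17) follows. For the second, change the order of integration in $\nu(\tilde f_h-f_h^*)$ to get

$$(\tilde B-\bar B)(\tilde f_h-f)-\nu(f_h^*-f)=(\tilde B-B)(\tilde f_h-f)+(\tilde A-A)(K_h^{\mathsf T}\nu).$$

In absolute value, the right side is at most

$$\eta\,\Big\{B(|\beta_h|)+B(|K_h\mu|)+B(|\tilde f_h-f_h^*|)+A(|K_h^{\mathsf T}\nu|)\Big\}.$$

Here $B(|\beta_h|)\le C\|\beta_h\|+\nu(|\beta_h|)\prec\sqrt R$ by Lemma 6.1(a). The other three terms are averages over $k$ of variables $\prec\sigma$, by Lemma 6.1(b) and (18). This proves (17).

*Uniformity.* By (6), $\sqrt{R/n}\le Cn^{-\varepsilon/2}R$. So (17) gives (15) and (16) on any grid of polynomial size. By Hölder continuity, such a grid can be chosen so that each $h\in H_n$ has a grid point $h'$ with $\sup|K_h-K_{h'}|\le n^{-3}$. (On the diagonal both kernels vanish.)

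Since $|K_h|\le Cn$, passing from $h$ to $h'$ changes $R$ by $O(n^{-2})$. It changes the left sides of (15) and (16) by at most $Cn^{-2}(1+\tilde A(1)+\tilde B(1))^2\prec n^{-2}$. These changes are negligible by (6). ∎

*Proof of (7) and Theorem 4.1.* By Lemma 6.2, $P(\theta>\frac12)=O(n^{-q})$ for every $q$. On this event replace $\hat V_i$ by $V_i$. This affects no almost sure limit. It does not affect (8) either, because $|\hat f_h|\le Cn$ always. Now $1/t_i$ and $1/\sum_it_i\rho_i$ lie in $[\frac12,2]$ and within $2\theta$ of one.

Put $\hat c=\hat W_s/W_s$, so that $\hat W_i=\hat cW_i/t_i$ and $\hat\xi=\hat c\,\xi_n/\sum_it_i\rho_i$. Let $\tilde A$ have the weights $\tilde a_k=a_k/\sum_it_i\rho_i(X_k)$. Give $B$ and $\tilde B$ the weights

$$b_k=\frac{\pi(X_k)W_{i(k)}}{w_{i(k)}(X_k)},\qquad\tilde b_k=\frac n{n-1}\frac{b_k}{t_{i(k)}}\qquad\text{for (9)},$$

$$b_k=\pi(X_k)a_k,\qquad\tilde b_k=\frac n{n-1}\pi(X_k)\tilde a_k\qquad\text{for (10)}.$$

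By A5(b) in the first case and A5(a) in the second, $B$ is a weighted sample with mean $f\pi\,dx$. Condition (14) holds with $\eta=C(\theta+1/n)$. Writing CV for either criterion, we have

$$\hat f_h=\hat c\tilde f_h\ \text{ on the support of }\pi,\qquad\mathrm{CV}(h)=\hat c^2\big\{\|\tilde f_h\|^2-2\tilde B(\tilde f_h)\big\}. \tag{19}$$

Neither $\hat c$ nor $T$ depends on $h$. Thus $\hat h$ minimizes the left side of (16), and almost surely

$$R(\hat h)=\big(1+O(n^{\delta-\varepsilon/2})\big)\inf_{H_n}R. \tag{20}$$

It remains to control $\hat c$, and this is the only role of A4. Let $\bar\xi=\hat G_n(\xi_n)$, which has mean one. Since $\hat G_n(\hat\xi)=1$, the product $\hat c\bar\xi$ lies in $[\frac12,2]$ and equals $1+O(\theta)$.

Fix $1<p<2$. By A4, each $1/w(X_{ij})$ has a finite $p$th moment. By the Borel–Cantelli lemma, almost surely $1/w(X_{ij})\le j^{1/p}$ for all large $j$. Hence $\bar\xi$ eventually equals the average of the truncated variables $\xi_n(X_k)1_{[1/w(X_k)\le n^{1/p}]}$.

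These variables are $O(n^{1/p})$, their second moments are $O(n^{2/p-1})$, and truncation changes their means by $O(n^{1/p-1})$. By (12), their average minus one is $\prec n^{1/p-1}$. Taking $p$ near 2 gives $\hat c-1=O(n^{\delta-1/2})$ almost surely, for every $\delta>0$.

Since $\hat f_h-f=\hat c(\tilde f_h-f)+(\hat c-1)f$, (7) follows from (15) and (6). Together, (7) and (20) give (11). ∎

This completes the proof of the main theorem. We finish with the statement on MISE and the examples.

*Proof of (8).* By (6) and the triangle inequality, it suffices to show that $E\|\hat f_h-f_h^*\|^2=O(n^{\delta-1})$ for every $\delta>0$.

For small fixed $u>0$, $\hat G_n(\xi_n1_{[w\ge u]})$ is an average of bounded variables and has mean at least $\frac34$. By (12), $P(\bar\xi<\frac12)=O(n^{-q})$ for every $q$. As $\|\hat f_h-f_h^*\|\prec n$, this event is negligible. Off it, with $Z=\min(1,|\bar\xi-1|)$,

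$$\|\hat f_h-f_h^*\|\le C(Z+\theta)\|\tilde f_h\|+\|\tilde f_h-f_h^*\|.$$

The inequality of von Bahr and Esseen (1965) states that $E|\sum Y_k|^p\le2\sum E|Y_k|^p$ for independent centered variables and $1\le p\le2$. With A4 it gives $EZ^2\le E|\bar\xi-1|^p\le Cn^{1-p}$ for $1<p<2$. Since $Z\le1$ and $\|\tilde f_h\|\prec1$, Hölder's inequality yields $E(Z^2\|\tilde f_h\|^2)=O(n^{\delta-1})$. Lemma 6.2 and (18) bound the other terms. ∎

*Proof of Proposition 5.1.* Each $f$ is Lipschitz on its support, and A1 through A3 hold. Wu's A3(e) asks that $\int\xi_n(x-hu)K^2(u)\,du$ converge for each $x$. This holds because $\xi$ has finite one-sided limits. The one exception is $x=0$ in Section 5.2, where $\xi$ is bounded and is constant off a set of Lebesgue density zero at that point.

On the support of $\pi$, put $e_h=\tilde f_h-f-\beta_h=K_h\mu+(\tilde f_h-f_h^*)$. In the setting of Lemma 6.3, Lemma 6.1 and (18) give

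$$\|e_h\|\prec\sigma,\qquad e_h(X_k)\prec\sigma,\qquad\tilde B(e_h)\prec n^{-1/2}. \tag{21}$$

For the last bound, use (14) and $B(K_h\mu)=\mu(K_h^{\mathsf T}\bar B)+\nu(K_h\mu)$. By the same grid as before, these bounds hold almost surely and uniformly in $h$ and $k$, up to a factor $n^\delta$.

In the first two examples Theorem 3.1 applies, so it is enough to compare values of $R$. Suppose that the first sample misses a deterministic set $D$. Modify the weights $b_k,\tilde b_k$ for (9) when $X_k\in D$: set them to zero if $i(k)=1$, and divide them by $1-\lambda_{n_1}$ otherwise. For the sets $D$ below, this makes $B$ a weighted sample with mean $f\pi\,dx$. Then (16) gives

$$\hat c^{-2}\mathrm{CV}(h)=T'+R(h)(1+o(1))+2\lambda_{n_1}\tilde B\big(1_D(\beta_h+e_h)\big), \tag{22}$$

where $T'$ does not depend on $h$.

*Section 5.1.* Take $D=[\frac12,1]$ and $\varepsilon<\frac15$. On $D$, $\beta_h$ is a positive constant times $h^2$, so $R\asymp h^4+(nh)^{-1}$. When $n^{1/5}h$ stays in a compact subset of $(0,\infty)$, (21) shows that (22) equals $T'+(\kappa+o(1))h^2$ with $\kappa>0$. Eventually $\mathrm{CV}(h/2)<\mathrm{CV}(h)$ for all such $h$. Hence $|\log(n^{1/5}\hat h)|\to\infty$, and $R(\hat h)/\inf R\to\infty$ almost surely.

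*Section 5.2.* Take $\varepsilon<\gamma/3$ and work along $n=N_m$, with $D=\bigcup_{j\ge m}E_j$ and $\ell=n^{\gamma-1}$. The first sample meets $D$ with probability $O(N_m^{-\gamma})$, which is summable. The modified weights are $O(\log n)$, and Lemma 6.1(a) and (14) give $\tilde B(1_D)\asymp\ell$ almost surely.

The bias vanishes on the support of $\pi$ outside $D$. On $D\subset[0,2n^{-1/2}]$ we have $0\le\beta_h\le Ch$, and $\beta_h\ge h/C$ if $h\ge n^{-1/4}$. For smaller $h$, $\ell h\le(nh)^{-1}$. Also $\tilde B(1_De_h)=O(\ell n^\delta\sigma)=o(\sigma^2)$ for small $\delta$. Thus

$$R(h)\asymp(nh)^{-1}+\ell h^2,\qquad\hat c^{-2}\mathrm{CV}(h)-T'\asymp(nh)^{-1}+\ell h.$$

It follows that $\hat h\asymp n^{-\gamma/2}$ and $R(\hat h)\asymp n^{\gamma/2-1}$, whereas $\inf R\asymp n^{\gamma/3-1}$.

*Section 5.3.* Take $\varepsilon<\tau/r$. On the support of $\pi$, $f+\beta_h=\chi(h)f$, where $\chi(h)=\int K(u)\cos(hu)\,du$ and $1-\chi(h)\sim\kappa h^r$ for some $\kappa\ne0$. Neither (15) nor (20) uses A4, so $\|\tilde f_{\hat h}-f\|=O(n^{-r/(2r+1)})=o(n^{-\tau})$ almost surely.

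Here $\hat c=1/\bar\xi$, and $P(\xi(X_1)>y)$ is a constant times $y^{-\zeta}$ for large $y$. Therefore $n^\tau(\hat c-1)$ converges in distribution to a stable law of index $\zeta\in(1,2)$ (Feller, 1971, Section XVII.5). Such a law has the whole line as its support. With positive probability, then, $n^\tau(\hat c-1)/\kappa\in[1,2]$ for infinitely many $n$.

For these $n$, $\mathrm{ISE}(\hat h)\asymp n^{-2\tau}$. On the other hand, some $h_1\asymp n^{-\tau/r}$ in $H_n$ solves $\hat c\chi(h_1)=1$. By (21), for small $\delta$,

$$\mathrm{ISE}(h_1)=\hat c^2\|e_{h_1}\|^2=O(n^{\delta-1+\tau/r})=o(n^{-2\tau}).\qquad∎$$
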